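Claude

*Autonomous unpublished manuscript*

*Research Note*

# How Far from Decomposable Is a Model with Almost Complete Separators?

## Abstract

A dependency model isomorphic to an undirected graph is decomposable exactly when every two non-adjacent variables have a complete separator (de Campos, 1996). We determine what survives when each variable of the separator may be non-adjacent to $k$ of the others. For $n$ variables and $2\le k\le n/4$, the number of edge additions and deletions needed to make the graph chordal is, in the worst case, of order exactly $kn\log\log(n/k)$. Superlinear growth already occurs when every non-adjacent pair has a separator lacking at most two edges. In contrast, the same relaxation of the strong chordality and completeness axioms gives a linear bound for every fixed $k$. For models isomorphic to undirected graphs, the three relaxed axioms are equivalent if, and only if, $k\le1$.

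## 1. Introduction

Decomposable models are the dependency models that chordal graphs represent. Because their distributions factorize over cliques, estimation and propagation are particularly simple for them, and other models are often replaced by decomposable ones. It is therefore useful to know which independence properties keep a model close to this class.

De Campos (1996) characterized the class by adding one axiom to those of Pearl and Paz (1985) for undirected graphs. He showed that three choices are equivalent: strong chordality, completeness and clique-separability. Completeness says that *every* minimal separator is complete, as in the theorem of Dirac (1961). Clique-separability only asks that each non-adjacent pair have *some* complete separator. De Campos remarked that it looks weaker than the other two.

In this note we measure how far these characterizations can be relaxed. We allow each node of a separator to be non-adjacent to at most $k$ of the others, and we count the edge changes needed to make an undirected graph with $n$ nodes chordal. Under relaxed completeness or relaxed strong chordality, $k(k+2)n$ changes suffice. Relaxed clique-separability is equivalent to these axioms for $k=1$. For $2\le k\le n/4$, its worst case is

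$$\Theta\big(kn\log\log(n/k)\big),$$

with absolute constants in both directions. Thus a bounded error in one separator for each pair does not give a bounded error per variable, although the accumulation is extremely slow.

Earlier extensions of Dirac's theorem restrict all the minimal separators of a graph; Milanič, Penev, Pivač and Vušković (2023) give a general treatment. The closest quantitative result that we know is due to de Joannis de Verclos (2019): if $\varepsilon n^2$ changes are needed, then a random sample of $O(\varepsilon^{-37})$ nodes is likely to contain a chordless cycle. For our problem this gives $O(n^2(k/n)^{1/148})$ changes (see Section 3), which is nearly quadratic for fixed $k$. We know of no earlier superlinear lower bound.

Section 2 fixes the notation, and Section 3 introduces the relaxed axiom and states the main theorem. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 compares the three axioms, and Section 7 closes with some remarks.

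## 2. Preliminaries

A *dependency model* consists of a finite set $U$ of variables and a predicate $I(X,Y|Z)$ on disjoint subsets of $U$. Pearl and Paz (1985) proved that $I$ is the separation relation of an undirected graph if, and only if, it satisfies symmetry, decomposition, strong union, intersection and transitivity. These are the axioms C1–C5 of de Campos (1996). **All our models satisfy C1–C5**, and we identify each with its graph $G$. Two nodes $\alpha,\beta$ are then non-adjacent exactly when $I(\alpha,\beta|U\setminus\{\alpha,\beta\})$.

For $X\subseteq U$, we denote by $N(X)$ the set of nodes outside $X$ having a neighbour in $X$, and we put $N[X]=X\cup N(X)$. Two sets *touch* if they intersect or are joined by an edge. The size of the symmetric difference of $S$ and $T$ is $d(S,T)$. A *minimal separator* is a set which is inclusion-minimal among those separating some given pair of nodes. Logarithms are in base 2.

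A graph is *chordal* if it has no chordless cycle of length four or more. We use the following standard facts.

- Induced subgraphs of chordal graphs are chordal, and so is the result of gluing two chordal graphs along a complete set.
- The nodes of a chordal graph can be ordered so that the earlier neighbours of each node form a complete set.
- A chordal graph with non-negative node weights has a complete set whose removal leaves components of at most half the total weight (Gilbert, Rose, & Edenbrandt, 1984).

We also need expanders. There is $h>0$ such that, for every sufficiently large $m$, some 3-regular graph with $2m$ nodes has at least $h|A|$ edges leaving each set $A$ of at most $m$ nodes (Bollobás, 1988).

## 3. Almost Complete Separators and Chordal Graphs

**Definition 1** *The defect $\operatorname{def}(W)$ of a set $W$ is the least $k\ge0$ such that every node of $W$ is non-adjacent to at most $k$ other nodes of $W$.*

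Sets of defect at most $k$ are also called $(k+1)$-plexes (Seidman & Foster, 1978). Consider the following axiom:

(C8$_k$) Relaxed clique-separability:
$\big(I(\alpha,\beta|U\setminus\{\alpha,\beta\})\Rightarrow\exists W\subseteq U\setminus\{\alpha,\beta\}$ with $I(\alpha,\beta|W)$ and $\operatorname{def}(W)\le k\big)\ \forall\alpha,\beta\in U$.

**Definition 2** *The distance $\operatorname{dist}(G)$ is the least number of edge additions and deletions that make $G$ chordal. Its maximum over the graphs with $n$ nodes satisfying C8$_k$ is denoted by $f_k(n)$.*

Theorem 3 of de Campos (1996) gives $f_0(n)=0$. Our main result is the following.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that, whenever $2\le k\le n/4$,*

$$c_1\,kn\log\log(n/k)\ \le\ f_k(n)\ \le\ c_2\,kn\log\log(n/k).$$

*Moreover, $\lfloor n/4\rfloor\le f_1(n)\le3n$.*

For comparison, here is what sampling gives. Fix a separator of defect at most $k$ for each non-adjacent pair. Every chordless cycle of length four or more contains such a pair together with two non-adjacent nodes of its separator. There are at most $kn^3$ of these quadruples, so a sample of $s$ nodes is non-chordal with probability at most $s^4k/n$. If $\operatorname{dist}(G)\ge\varepsilon n^2$, this probability is at least $1/2$ for some $s=O(\varepsilon^{-37})$ (de Joannis de Verclos, 2019). Hence $\varepsilon=O((k/n)^{1/148})$.

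## 4. Models that are Far from Decomposable

We shall nest expanders in such a way that the costs of repairing the different levels add up, while the missing edges of the separators do not.

**Theorem 2** *There is $c>0$ such that, for every $n\ge4$, some graph $G$ with $n$ nodes has $\operatorname{dist}(G)\ge cn\log\log n$, although each of its non-adjacent pairs has a separator lacking at most two edges.*

**Proof:** Let $F$ be a graph with $m$ nodes having the stated separator property, where $m$ is at least a large constant $m_0$. Take a 3-regular expander $\Gamma$ with $2m$ nodes, and subdivide each edge once. The resulting graph $\Gamma'$ has $5m$ nodes and $6m$ edges.

We construct a graph $F^+$ with $5m^2+6m$ nodes. It has a *link node* for each edge of $\Gamma'$, and a copy $F_u$ of $F$ for each node $u$ of $\Gamma'$. Let $E_u$ be the set of link nodes corresponding to the edges at $u$. We make $E_u$ complete and join all its nodes to all the nodes of $F_u$.

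First, let us check that $F^+$ inherits the separator property.

- For two non-adjacent nodes of $F_u$, add $E_u$ to their separator in $F_u$. This creates no further missing edge.
- A node of $F_u$ is separated from any node outside $F_u\cup E_u$ by the complete set $E_u$.
- A link node $uv$ is separated from any non-adjacent link node by $(E_u\cup E_v)\setminus\{uv\}$. This set has three nodes, two of which are adjacent.

Next we prove that, for an absolute constant $c_0>0$,

$$\operatorname{dist}(F^+)\ge5m\operatorname{dist}(F)+c_0m^2.\tag{1}$$

Let $H$ be a chordal graph on the nodes of $F^+$. It makes at least $\operatorname{dist}(F)$ changes inside each copy, so it suffices to find $c_0m^2$ other changes.

Call $u$ *bad* if every node of $F_u$ has lost an edge to $E_u$, and let $b$ be the number of bad nodes. For every other $u$, choose $r_u\in F_u$ which has lost no such edge. Let $H'$ be the subgraph of $H$ induced by the link nodes and the nodes $r_u$. It has a complete set $A$ such that each component of $H'-A$ contains at most $m$ nodes $r_u$ with $u\in\Gamma$.

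An edge $uv$ of $\Gamma$, subdivided by $w$, gives a chain $r_u,uw,r_w,wv,r_v$ in $H'$, unless one of $u,w,v$ is bad. Discard the edge if this chain is undefined or meets $A$. At most $3(b+|A|)$ edges are discarded, and the remaining components of $\Gamma$ have at most $m$ nodes each. Summing the expansion inequality over these components shows that at least $hm$ edges were discarded. So $b\ge hm/6$ or $|A|\ge hm/6$.

In the first case, at least $hm^2/6$ edges between copies and link nodes have been deleted. In the second, observe that each node of $H'$ is adjacent in $F^+$ to at most five nodes of $H'$. Hence at least $|A|(|A|-6)/2$ edges have been added within $A$, none of them inside a copy. This proves (1).

Start with a complete graph $G_0$ on $m_0$ nodes, and put $G_{t+1}=G_t^+$. Let $n_t$ be the number of nodes of $G_t$, and let $a_t=\operatorname{dist}(G_t)/n_t$. By (1),

$$a_{t+1}\ge\frac{a_t+c_0/5}{1+6/(5n_t)}.$$

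The product of all the denominators converges, so $a_t=\Omega(t)$. Also $11n_t\le(11m_0)^{2^t}$.

For large $n$, take the largest $t$ with $n_t\le n$, so that $t\ge\log\log n-O(1)$. The required graph consists of $\lfloor n/n_t\rfloor$ disjoint copies of $G_t$, together with isolated nodes. For the finitely many remaining $n$, use a 4-cycle and isolated nodes, decreasing $c$ if necessary. □

**Proof of the lower bound in Theorem 1, for $k\ge2$:** Put $b=\lfloor k/2\rfloor\ge k/3$, and take the graph $G$ of Theorem 2 with $\lfloor n/b\rfloor\ge n/k$ nodes. Replace each node by a complete set of $b$ nodes, and join two of these sets completely when the original nodes were adjacent. Add isolated nodes to reach $n$. The enlarged separators have defect at most $2b\le k$.

Suppose that $g$ changes make this graph chordal. Choosing one random node from each set gives a copy of $G$ which has been made chordal by at most $g/b^2$ changes on average. Therefore

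$$g\ge b^2\operatorname{dist}(G)\ge(c/9)\,kn\log\log(n/k).\qquad\square$$

## 5. Approximation by Decomposable Models

Throughout this section, $k\ge1$ and $G$ satisfies C8$_k$. All implicit constants are absolute.

A *side* is a non-empty connected set $C$ such that $\operatorname{def}(N(C))\le k$ and $N(C)=N(C')$ for some other non-empty connected set $C'$. We call $C'$ a *twin* of $C$, and $N(C)$ a *boundary*. Twins are different components of $G-N(C)$. Any two non-adjacent nodes lie in twin sides, as is seen by reducing the separator given by C8$_k$ to a minimal one.

A boundary $S$ *crosses* a boundary $T$ if it separates two nodes of $T$. This relation and its symmetry are well known (Parra & Scheffler, 1997). A linear order $\prec$ on the subsets of $U$ is *admissible* if it extends strict inclusion. A side is *lower* for $\prec$ if it precedes one of its twins.

**Lemma 1**

*(a) If $S$ crosses $T$, then $S$ meets every side with boundary $T$, $T$ crosses $S$, and $d(S,T)\le4k$.*

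*(b) Suppose that each of the boundaries $S',S''$ equals or crosses $S$. A boundary $T$ separating a node of $S'$ from a node of $S''$ crosses one of $S,S',S''$.*

*(c) If two sides are lower for the same admissible order, they touch, and neither contains the other, then their boundaries cross.*

**Proof:** (a) Each side with boundary $T$ provides a chain between the two separated nodes, so it meets $S$. Applying this to a pair of twins shows that $T$ crosses $S$. The set $T\setminus S$ splits into two non-empty sets with no edge between them, and each has at most $k$ nodes because $\operatorname{def}(T)\le k$. The same applies to $S\setminus T$.

(b) Suppose that $T$ crosses none of them. Then some side $B$ with boundary $S$ misses $T$. The component of $G-T$ containing $B$ contains $S\setminus T$. If $S'$ crosses $S$, it meets $B$, and so this component also contains all of $S'\setminus T$. The same holds for $S''$, a contradiction.

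(c) Let the sides be $C$ and $D$, with twins satisfying $C\prec C'$ and $D\prec D'$. By connectedness, $D$ meets $N(C)$ and $C$ meets $N(D)$. If the boundaries do not cross, then $C'$ misses $N(D)$. Since $C'$ is connected and touches $D$, we get $C'\subseteq D$. Similarly $D'\subseteq C$. Thus $C\prec C'\preceq D\prec D'\preceq C$, which is impossible. □

A *rooted set* is a pair $(X,Q)$ with $X\ne\emptyset$ and $Q\subseteq N(X)$. Consider the chordal graphs on $X\cup Q$ in which $Q$ is complete. We define $\operatorname{cost}(X,Q)$ as the least number of pairs of nodes of $X\cup Q$, not contained in $Q$, on which such a graph disagrees with $G$. Thus $\operatorname{dist}(G)=\operatorname{cost}(U,\emptyset)$.

A rooted set is *clean* if $Q=\emptyset$, or if $X\subseteq C$ and $Q\subseteq N(C)$ for some side $C$. The next lemma reduces a clean rooted set to polynomially smaller ones, at a price of $O(k)$ per node.

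**Lemma 2** *Let $(X^0,Q^0)$ be clean, with $m=|X^0|>8k$, and put $\Delta=k^{1/3}m^{2/3}$. There are clean rooted sets $(P_i,R_i)$, where the $P_i$ are disjoint subsets of $X^0$ of size less than $\Delta$, such that*

$$\operatorname{cost}(X^0,Q^0)\le O(km)+\sum_i\operatorname{cost}(P_i,R_i).$$

**Proof:** We proceed in steps. Each step builds a chordal graph on a core, detaches some small clean pieces, and passes the remaining sets to later steps without deleting any of their edges. These sets need not be clean. Their departure from cleanness will be controlled by the fact that the process can branch only $O(m/\Delta)$ times.

***Tasks.*** Fix an admissible order $\prec$. If $Q^0\ne\emptyset$, choose it so that the side $C$ in the definition of cleanness is lower; ordering sets by a suitable positive weight achieves this. The lower sides for $\prec$ will be called *parts*. Say that a set $D$ *absorbs* $X$ if $|X\setminus N[D]|<\Delta$.

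A *task* is a triple $(X,Q,S)$, where $(X,Q)$ is a rooted set and $S$ is a boundary disjoint from $X$. We also allow $S=\emptyset$ when $Q=\emptyset$. We require every $x\in Q$ to have a *witness*, namely a part $W_x$ such that

- $x\in N(W_x)$, and $N(W_x)$ equals or crosses $S$;
- every part properly containing $W_x$ absorbs $X$.

We write $q=|Q\setminus S|$ and $Z=X\cup Q$. The initial task is $(X^0,Q^0,N(C))$, with every witness equal to $C$, or $(X^0,\emptyset,\emptyset)$ if $Q^0=\emptyset$. It has $q=0$. We now describe the step that processes a task.

***Members.*** *Flag* a set $D$ if $X\subseteq D$, or if $D$ meets $Q$ and absorbs $X$. Flagged sets absorb $X$, and their supersets are flagged. Hence we obtain a new admissible order by placing the flagged sets after the others and using $\prec$ within each kind. The inclusion-maximal lower sides for this new order are the *members*. Let $K$ be the set of nodes of $Z$ lying in no member. We have the following properties.

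(i) *$K$ is complete in $G$.* Two non-adjacent nodes lie in twin sides, one of which is lower.

(ii) *A part properly containing a member absorbs $X$. A member with at least $\Delta$ nodes in $X$ is an unflagged part.* Unflagged parts are lower for the new order, which gives the first assertion. For the second, the twins of such a member do not absorb $X$. They are therefore unflagged, and the member precedes one of them.

(iii) *If a member meets the boundary of another member, their boundaries cross.* This follows from Lemma 1(c).

(iv) *If a member $M$ contains $x\in Q$, then $d(N(M),S)\le8k$. If moreover $M$ is an unflagged part, then $N(M)$ crosses $N(W_x)$.*

To prove (iv), suppose first that $M$ is an unflagged part. It meets $Q$, so it does not absorb $X$, and so it does not properly contain $W_x$. It touches $W_x$, and $x\in M\setminus W_x$. Parts (c) and (a) of Lemma 1 give both conclusions. Otherwise, $M$ has a flagged twin $M'$. Since $x$ has a neighbour in $X$, we have $X\not\subseteq M'$, so $M'$ contains some $x'\in Q$. By Lemma 1(b), $N(M)$ crosses one of $S,N(W_x),N(W_{x'})$, and the bound follows.

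***The core.*** Choose members $D_1,\dots,D_j$ successively, for as long as possible, so that each set

$$\widetilde X_i=(X\cap D_i)\setminus(D_1\cup\dots\cup D_{i-1})$$

has at least $\Delta$ nodes. Possibly $j=0$. By (ii), the $D_i$ are unflagged parts.

Define *centres* $T_0=S$ and $T_i=N(D_i)$ for $1\le i\le j$. While the boundary of some member is at distance greater than $12k$ from all the centres, append it as a new centre. Join two indices when their centres are at distance at most $12k$, and call the resulting connected classes *clusters*. Each index greater than $j$ is a cluster by itself.

Let $Q^*=(Q\cap S)\setminus K$, and let $A$ consist of the nodes of $K\cap X$ adjacent to more than half of $Q^*$. A node of $Q^*$ lies in a member $M$, and its neighbours in $K\cap X$ belong to $N(M)\setminus S$. By (iv) there are at most $8k$ of them, and each has at most $9k$ non-neighbours in $S$. The first bound, by double counting, and the second give respectively

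$$|A|\le16k,\qquad\text{each node of }(K\cap X)\setminus A\text{ has at most }9k\text{ neighbours in }Q^*.\tag{2}$$

Define *blocks* $B_0=Q\cup A$ and $B_a=T_a\cap Z$ for $a\ge1$. In all cases $T_a\cap Z\subseteq B_a$. The *bag* of a cluster is the union of its blocks, and its *main centre* is the centre with the least index. From (iii) and (iv) we get:

(v) *If a member $M$ meets $B_a$, then $d(N(M),T_a)\le8k$, and the bound is $4k$ when $a\ne0$. Hence all the blocks met by $M$ belong to one cluster, and a node outside $K$ lies in at most one bag.*

The *core* $Y$ is the union of $K$ and the bags. Let $H_Y$ be the graph on $Y$ whose edges are the pairs contained in $K$ or in a bag. By (v), it is obtained by gluing complete graphs to $K$, so it is chordal. The set $Q$ is complete in it.

Let $J$ be the union, over all clusters, of the bag minus its main centre, and put

$$p=q+16k+12kj.$$

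The sizes of the sets forming $J$ add up to at most $p$. Indeed, $|B_0\setminus S|\le q+16k$, and spanning trees of the clusters have at most $j$ edges in all, each accounting for at most $12k$ nodes.

(vi) *A member $M$ contains at most $8k$ nodes of $Y\setminus J$.* By (v), these nodes lie in $T\setminus N(M)$ for a single main centre $T$, and $d(N(M),T)\le8k$.

***New tasks.*** For $1\le i\le j$, put $X_i=\widetilde X_i\setminus Y$ and $Q_i=N(X_i)\cap Z$. Since $N(D_a)\cap Z\subseteq Y$ for all $1\le a\le j$, adjacent nodes of $Z\setminus Y$ lie in exactly the same sets $D_a$. Consequently

$$Q_i\subseteq B_i\cup(Y\cap D_i).$$

By (v), $Q_i$ is contained in one bag, and each node of $Y\cap D_i$ lies in $Q$ or in some $N(D_a)$ with $1\le a\le j$ and $a\ne i$.

If $X_i\ne\emptyset$, then $(X_i,Q_i,T_i)$ is a task. A node of $B_i$ has witness $D_i$, by (ii). A node of $D_i\cap N(D_a)$ has witness $D_a$, by (ii) and (iii). A node of $D_i\cap Q$ keeps its witness, by (iv). As $D_i$ is unflagged, $X_i$ is a proper subset of $X$, so the process terminates.

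Put $q_i=|Q_i\setminus T_i|=|Q_i\cap D_i|$ and $J'=J\setminus(D_1\cup\dots\cup D_j)$. The sets $Q_i\cap D_i$ are disjoint, because a node of $D_a$ has no neighbour in $X_i$ when $i>a$. By (vi),

$$|J'|+\sum_{i=1}^jq_i\ \le\ |J|+8kj\ \le\ q+16k+20kj.\tag{3}$$

***Small pieces.*** Enumerate the members as $L_1,L_2,\dots$. Assign each node of $X\setminus(Y\cup D_1\cup\dots\cup D_j)$ to the first member containing it, and let $P_i$ be the set assigned to $L_i$. We ignore empty pieces. Since the choice of the $D_i$ could not be continued, $|P_i|<\Delta$. Choose a centre $T^{(i)}$ within distance $12k$ of $N(L_i)$, and put

$$R_i=N(P_i)\cap N(L_i)\cap T^{(i)}\cap Z.$$

Then $(P_i,R_i)$ is clean, and $R_i$ lies in a bag.

***The cost of a step.*** Glue to $H_Y$ optimal graphs for all the $(X_i,Q_i)$ and $(P_i,R_i)$. The result is a chordal graph on $Z$ in which $Q$ is complete. We count its disagreements with $G$ which are not inside $Q$ and are not included in the costs of these rooted sets.

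Let $s=|X\setminus\bigcup_iX_i|$ be the number of nodes of $X$ placed in the core or in small pieces. Call the step *simple* if $q=0$ and $j\le1$; in that case $p\le28k$. There are three kinds of disagreement.

*Added edges.* By (i), each lies in a bag and has an end outside $K$. Suppose first that both ends lie in the main centre of that bag. The bag is not that of index 0, because $S\cap Z\subseteq Q$. By (v), the end outside $K$ lies in no other bag, so it belongs to $X$. There are therefore at most $ks$ such edges.

For the other added edges, note that each node of a bag lies in a set of defect at most $k$ within distance $8k+12kj$ of the main centre. This set is a centre, the boundary of a witness or, for a node of $A$, the boundary of a member meeting $Q^*$. So the node has at most $9k+12kj+p\le2p$ non-neighbours in the bag. This gives at most $2p^2$ further edges. In a simple step they all lie in the bag of index 0 and have an end in $X$, so there are at most $56ks$.

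*Deleted edges within $Y$.* Let $x\in B_a\setminus K$, and let $M$ be a member containing $x$. By (v), a neighbour of $x$ in $Y$ which is outside its bag must belong to $N(M)\setminus T_a$. So $x$ loses at most $8k$ edges within $Y$. This accounts for the edges with an end in $X\setminus K$ or in $Q\setminus(S\cup K)$. Every other deleted edge within $Y$ joins $Q^*$ to $(K\cap X)\setminus A$. By (2), the total is at most $9ks+8kq$.

*Deleted edges with an end in a small piece.* Write the edge as $vy$ with $v\in P_i$, taking the smaller index if both ends lie in pieces. Then either $y\in N(L_i)\setminus T^{(i)}$ or $y\in Y\cap L_i$. For each $v$, there are at most $12k$ nodes of the first type, and by (vi) at most $8k$ nodes of the second type outside $J$.

There remain the edges with $y\in J\cap L_i$. In a simple step there are at most $28ks$ of them. In general, $y\in J'$, since no node of $D_1\cup\dots\cup D_j$ has a neighbour in a piece. Let $L_a$ be the first member containing $y$. Then $i\ge a$, so $v\in P_a$ or $v\in N(L_a)\setminus T^{(a)}$. Thus each $y\in J'$ loses at most $\Delta+12k\le13\Delta$ of these edges.

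In summary, a simple step costs $O(ks)$, and any step costs

$$O\big(ks+p^2+\Delta|J'|\big).\tag{4}$$

***The total cost.*** The values of $s$ over all steps add up to $m$. Put $\ell=m/\Delta=(m/k)^{1/3}$. In each step, *mark* an index $i\in\{1,\dots,j\}$ if $|X\setminus\widetilde X_i|\ge\Delta$.

If an index is unmarked, then $j=1$ and $D_1$ absorbs $X$. Being unflagged, $D_1$ misses $Q$. The description of $Y\cap D_1$ given above now shows that this set is empty, so $q_1=0$.

A task and its descendants produce at most $\max(0,2|X|/\Delta-2)$ marks. Indeed, by induction the new task of index $i$ and its descendants produce at most $2|\widetilde X_i|/\Delta-2$. If $j\ge2$, the total is at most $2|X|/\Delta-j$. If $j=1$, either there is no new mark or $|\widetilde X_1|\le|X|-\Delta$. So there are at most $2\ell$ marks altogether.

Call a step *exceptional* if $q>0$ or if it has a marked index. All other steps are simple. A task with $q>0$ comes from a marked index, and hence from an exceptional step. Thus there are at most $4\ell$ exceptional steps, and their values of $j$ add up to at most $4\ell$. Their values of $16k+20kj$ therefore add up to at most $144k\ell$.

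Applying (3) along a line of descent gives $q\le144k\ell$, so $p=O(k\ell)$ in every step. When (3) is summed over the exceptional steps, the terms $q$ and $q_i$ cancel, leaving $\sum|J'|\le144k\ell$. By (4), the total cost is

$$O\big(km+\ell(k\ell)^2+\Delta k\ell\big)=O(km).$$

The small pieces from all the steps are the required rooted sets. □

**Proof of the upper bound in Theorem 1, for $k\ge2$:** Start from $(U,\emptyset)$. In each round, apply Lemma 2 to every current rooted set $(X,Q)$ with $|X|>8k$. The sets $X$ are disjoint, so a round costs $O(kn)$. It replaces each ratio $|X|/k>8$ by ratios smaller than $(|X|/k)^{2/3}$. Hence, after $O(\log\log(n/k))$ rounds, all the sets have at most $8k$ nodes.

For such a set, deleting the edges inside $X$ gives a chordal graph once $Q$ is complete. So $\operatorname{cost}(X,Q)\le4k|X|$, and these last costs add up to at most $4kn$. □

## 6. Relationships with the Other Axioms

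The axioms of strong chordality (C6) and completeness (C9) in de Campos (1996) are the case $k=0$ of the following ones. The sets involved are taken to be disjoint.

(C6$_k$) Relaxed strong chordality:
$I(\alpha,\beta|Z\cup F)$, $|F|=k+2$ and $\operatorname{def}(F)>k\ \Rightarrow\ I(\alpha,\beta|Z\cup(F\setminus\{\gamma\}))$ for some $\gamma\in F$.

(C9$_k$) Relaxed completeness:
$I(\alpha,\beta|Z)$ and $\neg I(\alpha,\beta|S)\ \forall S\subsetneq Z\ \Rightarrow\ \operatorname{def}(Z)\le k$.

These two axioms are equivalent for every $k$. A separator of defect greater than $k$ contains a set $F$ as in C6$_k$, so under that axiom it is not minimal. Conversely, under C9$_k$ a minimal separator of $\alpha,\beta$ contained in $Z\cup F$ omits a node of $F$, and strong union applies. Clearly C9$_k$ implies C8$_k$.

**Theorem 3** *A graph with $n$ nodes satisfying C9$_k$ can be made chordal by adding at most $k(k+2)n$ edges.*

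**Proof:** We may assume that $G$ is connected. Let $H$ be an inclusion-minimal chordal supergraph, and let $\Omega$ be a maximal complete set of $H$. Bouchitté and Todinca (2001) proved that $N(D)$ is a minimal separator of $G$ for every component $D$ of $G-\Omega$, and that any two nodes of $\Omega$ which are non-adjacent in $G$ lie together in one of these sets. Adjacency below refers to $G$.

Let $v,x\in\Omega$ be non-adjacent. Let $A$ consist of $v$ and the components adjacent to $v$ but not to $x$. Define $B$ in the same way, exchanging $v$ and $x$. These sets are connected and do not touch, so $v$ and $x$ have a minimal separator $T$ disjoint from both.

The set $T$ meets every component adjacent to both $v$ and $x$. There is at least one such component, and there are at most $k+1$, since $\operatorname{def}(T)\le k$. The neighbourhood of each contains at most $k$ non-neighbours of $v$.

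Any other non-neighbour $y\in\Omega$ of $v$ has a neighbour in $A$ and a neighbour in $B$, by the quoted result applied to the pairs $y,v$ and $y,x$. So $y\in T$, and $y$ is not adjacent to the nodes of $T$ in the components just considered. There are at most $k$ such nodes $y$.

Hence $\operatorname{def}(\Omega)\le k(k+2)$. Now order the nodes so that the earlier $H$-neighbours of each node are complete in $H$. Each node has received at most $k(k+2)$ new edges to earlier nodes. □

The case $k=1$ of the next theorem is closely related to the graphs whose only Truemper configurations are universal wheels, whose structure was determined by Boncompagni, Penev and Vušković (2019). We give a direct argument.

**Theorem 4** *Given C1–C5, the axioms C6$_k$, C8$_k$ and C9$_k$ are equivalent if, and only if, $k\le1$. In fact, C8$_2$ does not imply C9$_k$ for any $k$.*

**Proof:** The last assertion follows by comparing Theorems 2 and 3, and it rules out equivalence for $k\ge2$. The case $k=0$ is due to de Campos (1996). It remains to derive C9$_1$ from C8$_1$.

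Let $C$ be a chordless cycle, and let $P$ be a chain joining two non-adjacent nodes of $C$, with its interior outside $C$. We claim that some interior node of $P$ is adjacent to all of $C$.

A separator of defect at most one for the ends of $P$ contains an interior node $z$ of $P$, and nodes $a,b$ from the two arcs of $C$. As $a$ and $b$ are non-adjacent, both are adjacent to $z$. Suppose that $z$ has a non-neighbour on $C$. On the arc from $a$ to $b$ containing it, take the consecutive neighbours $u,w$ of $z$ that enclose it. These are non-adjacent. Every separator of $u$ and $w$ contains $z$, a node of the enclosed arc, and a node of the opposite arc. The second of these nodes is adjacent to neither of the others, contradicting C8$_1$. This proves the claim.

Now let $S$ be a minimal separator, and let $A,B$ be distinct components of $G-S$ with $N(A)=N(B)=S$. If $x,y\in S$ are non-adjacent, shortest chains between them through $A$ and through $B$ form a chordless cycle $C$. Any other node $z\in S$ lies on a chain from $C\cap A$ to $C\cap B$ with interior in $(A\cup B\cup\{z\})\setminus C$. No node of $A\cup B$ is adjacent to all of $C$, so by the claim $z$ is. Thus $y$ is the only non-neighbour of $x$ in $S$. □

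Theorems 3 and 4 give $f_1(n)\le3n$, and disjoint 4-cycles give $f_1(n)\ge\lfloor n/4\rfloor$. This completes the proof of Theorem 1.

## 7. Concluding Remarks

The apparent weakness of clique-separability becomes real once two edges may be missing from a separator. For fixed $k\ge2$, strong chordality and completeness still guarantee a bounded number of changes per variable, whereas clique-separability guarantees only $O(\log\log n)$, and this order is attained.

It matters that the defect is a maximum rather than an average. Take a complete set $Q$ divided into sets $Q_1,\dots,Q_m$ of size $m$. Add $m$ complete sets $W_1,\dots,W_m$ of size $m$, with no edges between them, and join the $i$-th node of each to $Q\setminus Q_i$. Every non-adjacent pair is separated by $Q$, or by the rest of some $Q\cup W_a$. The missing edges of these separators form disjoint stars, so their nodes have fewer than two non-neighbours on average. However, each choice of $a$, $i<i'$, $x\in Q_i$ and $x'\in Q_{i'}$ gives a chordless 4-cycle. There are $m^3\binom m2$ of these, and any pair of nodes lies in at most $m^2$ of them. As $n=2m^2$, the distance is $\Omega(n^{3/2})$.

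Our bounds concern the existence of a nearby decomposable model. We have not studied how many independence tests are needed to find one, which is the natural next question for learning these models from data.

## References

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics, 9*, 241–244.

Boncompagni, V., Penev, I., & Vušković, K. (2019). Clique-cutsets beyond chordal graphs. *Journal of Graph Theory, 91*. arXiv:1707.03252.

Bouchitté, V., & Todinca, I. (2001). Treewidth and minimum fill-in: Grouping the minimal separators. *SIAM Journal on Computing, 31*, 212–232.

de Campos, L. M. (1996). Characterizations of decomposable dependency models. *Journal of Artificial Intelligence Research, 5*, 289–300.

de Joannis de Verclos, R. (2019). Chordal graphs are easily testable. arXiv:1902.06135.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg, 25*, 71–76.

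Gilbert, J. R., Rose, D. J., & Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM Journal on Algebraic and Discrete Methods, 5*, 306–313.

Milanič, M., Penev, I., Pivač, N., & Vušković, K. (2023). Bisimplicial separators. arXiv:2312.10830.

Parra, A., & Scheffler, P. (1997). Characterizations and algorithmic applications of chordal graph embeddings. *Discrete Applied Mathematics, 79*, 171–188.

Pearl, J., & Paz, A. (1985). Graphoids: A graph-based logic for reasoning about relevance relations. Technical report, University of California, Los Angeles.

Seidman, S. B., & Foster, B. L. (1978). A graph-theoretic generalization of the clique concept. *Journal of Mathematical Sociology, 6*, 139–154.
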